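# Polynomial-Time Computation of Channel Capacity and Rate-Distortion Functions Under Weak Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For channels and sources with memory, capacity and rate-distortion functions are limits of block optimization problems. The standard bounds close as $1/n$, while the problem grows exponentially with the block length $n$. It is shown that, for finite alphabets and sufficiently weak memory, the difference of two successive block optima converges geometrically. The single-letter problem is required to have positive probabilities and to satisfy a nondegeneracy condition, which holds on an open dense set. Under these assumptions the Blahut–Arimoto algorithms give the limit to accuracy $\delta$ in a number of operations polynomial in $1/\delta$. The optimal distributions are Gibbs distributions with geometrically decaying interactions, and Markov inputs approach capacity geometrically in their order. The results apply to weakly dependent Markov sources outside the range in which the Shannon lower bound is tight, and to channels with weak intersymbol interference or weak state dependence. They do not cover the binary symmetric Markov source above Gray's critical distortion.**

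## I. Introduction

THE algorithms of Blahut [1] and Arimoto [2] compute the capacity of a memoryless channel and the rate-distortion function of a memoryless source. When memory is present, they must be applied to $n$-tuples. Blahut did this for a Markov source, using the lower bound of Wyner and Ziv [3], and recorded the difficulty: the gap between the bounds is of order $1/n$, and the work is exponential in $n$. Accuracy $\delta$ is then obtained at a cost exponential in $1/\delta$. The block bounds for finite-state channels [4] have the same drawback.

This paper removes the exponential cost in a neighborhood of every nondegenerate memoryless problem with finite alphabets. Let $F_n$ be the optimal value of the $n$-tuple problem at a fixed slope, and let $\theta$ measure the strength of the memory. Precise definitions are given in Section II. We prove that, for $\theta$ below a threshold that does not depend on $n$,

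$$\left|F_n-F_{n-1}-\lim_{m\to\infty}F_m/m\right|\le(\kappa\theta)^n ,$$

where $\kappa$ depends only on the single-letter problem. Blocks of length $O(\log(1/\delta))$ therefore suffice. At a fixed slope the number of operations is $O(\delta^{-1-\lambda}\log(1/\delta))$, where $\lambda\to0$ as $\theta\to0$.

The closest earlier results concern cases in which the Kuhn–Tucker equations can be solved by inverting a square matrix. These include Muroga's formula [5], Gray's solution for Markov sources at small distortion [6], and the POST channels of Permuter, Asnani, and Weissman [7]. That method fails when a channel has more outputs than used inputs, or when a source has more letters than its optimal reproduction. Both situations are allowed here.

Block bounds for the binary Markov source are developed further in [8], [9]. For finite-state channels, Markov inputs can be optimized numerically [10], and they approach capacity on intersymbol-interference channels [11]. Wu, Han, Anantharam, and Marcus [12] compute the capacity at a *fixed* Markov order in polynomial time, assuming strong concavity. Low-noise and high-noise expansions appear in [13], [14]. Without restrictions on the memory, capacity need not be computable [15]. We know of no earlier polynomial bound for the capacity itself that holds throughout a neighborhood of a memoryless channel.

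Our approach is to write both problems as projections onto a linear space of output distributions, and to turn the memory on gradually. A direct cluster expansion loses a factor exponential in the length of an interaction each time a projection is applied, and these losses accumulate. We instead measure each interaction in the Hilbert norm in which the linearized projection is a contraction. An interval has only two ends, so passing from one block to another changes this norm by a bounded factor.

Several ingredients are borrowed. The Appendix uses Dobrushin's induction for cluster expansions [16]. The spectral estimate in Lemma 3 is of the type used in [17], [18], and the varying radius in Theorem 2 is Ovsyannikov's device [19]. The locality of ground-state projections of gapped systems is also a familiar theme [20]. What is needed here is a form of locality with no loss in the rate of decay, which is Lemma 4.

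## II. Sources and Channels with Weak Memory

All alphabets are finite and all logarithms are natural. Distortion and expense are extended to words by summation.

Let a stationary source have $n$-tuple probabilities $P^n$, and let $\rho$ be a finite distortion matrix. For $s<0$ define

$$F_n(s)=\min_q\Big[-\sum_xP^n(x)\log\sum_yq(y)\exp(s\rho(x,y))\Big].$$

Let a channel have $n$-tuple transition matrices $W^n(y|x)$ and expense schedule $e$. For $s\ge0$ define

$$G_n(s)=\max_p\Big[I(p,W^n)-s\sum_xp(x)e(x)\Big].$$

Put $F_0=G_0=0$. By [1], the block functions are

$$R_n(D)=\sup_{s<0}\,[sD+F_n(s)/n],\qquad C_n(E)=\inf_{s\ge0}\,[sE+G_n(s)/n].$$

Their limits are $R(D)$ and $C(E)$. The unconstrained capacity is $\lim G_n(0)/n$.

The Kuhn–Tucker conditions [1], [4] state that $q$ is optimal if and only if

$$\sum_xP^n(x)\frac{\exp(s\rho(x,y))}{\sum_{y'}q(y')\exp(s\rho(x,y'))}\le1, \tag{1}$$

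with equality on the support of $q$. Similarly, $p$ is optimal if and only if for some constant $G$,

$$\sum_yW^n(y|x)\log\frac{W^n(y|x)}{(pW^n)(y)}-se(x)\le G, \tag{2}$$

with equality on the support of $p$. In that case $G=G_n(s)$.

*Definition:* Define matrices $w_\ell$ recursively by

$$W^n=\sum_{\ell=1}^nW^{n-\ell}\otimes w_\ell,\qquad W^0=1 .$$

The channel has *memory at most $\theta$* if $|w_\ell(y|x)|\le\theta^{\ell-1}$ for all $\ell,x,y$. A source is treated as a channel with one input letter.

Thus $W^n$ is a sum, over partitions of the block into intervals, of products of the $w_\ell$. We have $w_1=W^1$, and the rows of $w_\ell$ sum to zero for $\ell\ge2$. Section VI bounds $\theta$ for the usual models. We assume $\theta>0$ without loss of generality.

*Definition:* The single-letter problem is *nondegenerate* if it has an optimal distribution $\nu$, with support $\mathcal A$, such that the following hold.

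a) Inequality (1), respectively (2), is strict outside $\mathcal A$.

b) The vectors $\exp(s\rho(\cdot,a))$, respectively $W^1(\cdot|a)$, for $a\in\mathcal A$ are linearly independent.

c) $P^1$, respectively $W^1$, has no zero entry.

By b), the optimum among distributions on $\mathcal A$ is unique and varies continuously with the data. By a), it remains a global optimum under small perturbations. Nondegenerate problems therefore form an open set.

They are also dense when each alphabet has at least two letters. Perturb first so that c) holds and, for a channel, so that the capacity is positive. An optimal distribution of minimal support satisfies b). Then a) is obtained by slightly raising the distortion or expense of the unused letters or, when $s=0$, by moving their rows toward the optimal output distribution.

Nondegeneracy is assumed throughout Sections III–V. The letter $c$ denotes constants that depend only on the single-letter problem and may change from line to line.

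## III. Reformulation as a Projection Problem

The two problems can be given a common notation. For a source, let $\Omega$ be the source alphabet, let $\pi=P^1$, and put

$$k_a(x)=\frac{\exp(s\rho(x,a))}{\sum_b\nu(b)\exp(s\rho(x,b))}.$$

For a channel, let $\Omega$ be the output alphabet, let $\pi=\nu W^1$, and put $k_a(y)=W^1(y|a)/\pi(y)$.

Write $\langle\cdot\rangle$ for expectation under a product of copies of $\pi$, and $\dagger$ for the transpose with respect to $\langle fg\rangle$. In both cases $\sum_a\nu(a)k_a=1$, and $\langle k_a\rangle=1$ for $a\in\mathcal A$. Let $V$ be the span of the $k_a$, $a\in\mathcal A$, and let $\Pi$ be the orthogonal projection onto $V$. Define $L$ by

$$\Pi v=\sum_{a\in\mathcal A}(Lv)(a)k_a .$$

Then $L1=\nu$ and $\sum_a(Lv)(a)=\langle v\rangle$. On words, $L$ acts letter by letter, and $\Pi_i$ is $\Pi$ acting on letter $i$.

Blocks will be placed on intervals $I$ of integers. A function is identified with the operator of multiplication by it. An operator on the letters of an interval is also regarded as an operator on any larger interval. Every system $f^I$ of functions or operators has unique *components* $f_J$, acting on the letters of the interval $J$, such that

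$$f^I=\sum_{J\subseteq I}f_J .$$

Attach a complex variable $t_j$ to the bond between positions $j$ and $j+1$. A *family* is a system $f^I$, holomorphic in the variables of the bonds of $I$ for $|t_j|\le\tau$, with $\|f^I\|_\infty\le c_0^{|I|}$. Here $\tau$ and $c_0$ are independent of $I$, and $\|\cdot\|_\infty$ is the largest absolute row sum.

Suppose a bond separates $I$ into $I_1$ and $I_2$. The family is *additive* if $f^I=f^{I_1}+f^{I_2}$ whenever the variable of that bond is zero. It is *multiplicative* if then $f^I=f^{I_1}\otimes f^{I_2}$.

*Lemma 1:* The following hold on a smaller polydisc, with radius and constant $c$ depending only on $\tau$ and $c_0$.

a) The components of an additive family satisfy $\|f_J\|_\infty\le\prod_j(c|t_j|)$ for $|J|\ge2$. The product is over the bonds of $J$.

b) If a multiplicative family equals 1 on single letters, its inverse exists and is a multiplicative family. If it consists of functions, it has a logarithm that is an additive family and vanishes at $t=0$.

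The proof is in the Appendix.

In the expansion of $W^I$ or $P^I$ over partitions, multiply each factor $w_J$ by $\prod_j(t_j/\theta)$, the product again being over the bonds of $J$. This gives a multiplicative family whose rows sum to one. It is memoryless at $t_j=0$ and is the given channel or source at $t_j=\theta$. By Lemma 1-b), applied after division by the memoryless probabilities, its entries are positive for small real $t_j$.

For a source, put $\gamma^I=\log(P^I/\pi^I)$, $U^I=1$, and $\eta^I=0$.

For a channel, let $u_J$ be the identity if $|J|=1$, and otherwise put

$$(u_Jv)(y)=\sum_{a\in\mathcal A^J}w_J(y|a)(Lv)(a)/\pi^J(y),$$

with the bond factors included in $w_J$. Let $U^I$ be the sum of $\bigotimes u_J$ over all partitions of $I$ into intervals. This family is multiplicative, hence invertible. It satisfies $U^\dagger1=1$, and it maps $\bigotimes k_{a_i}$ to $W^I(\cdot|a)/\pi^I$ for $a\in\mathcal A^I$. Define

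$$\chi^I(a)=\sum_yW^I(y|a)\log\frac{W^I(y|a)}{\pi^I(y)}-se(a)-|I|G_1 .$$

Let $\eta^I=-(U^{I\dagger})^{-1}\tilde\chi^I$, where $\tilde\chi^I$ is the function determined by $\langle\tilde\chi^Iv\rangle=\sum_{a\in\mathcal A^I}\chi^I(a)(Lv)(a)$. Then

$$\sum_yW^I(y|a)\eta^I(y)=-\chi^I(a),\qquad a\in\mathcal A^I. \tag{3}$$

Both $\chi$ and $\eta$ are additive, because the operations defining $\eta$ factor across a zero bond and preserve constants. By (2), $\eta$ vanishes on single letters.

Now set all $t_j=t\in[0,\theta]$, and let a dot denote $d/dt$. Put

$$\Gamma=\dot UU^{-1},\qquad B_i=U(1-\Pi_i)U^{-1},$$

with $B_i^I=0$ when $i\notin I$. The family $B_i$ is additive. So is $(\sum_jt_j\,\partial U/\partial t_j)U^{-1}$, which equals $t\Gamma$ on the diagonal. The same device applies to $t\dot\eta$ and $t\dot\gamma$. Lemma 1 therefore gives, for $|J|\ge2$,

$$\begin{aligned}\|\gamma_J\|_\infty,\ \|\eta_J\|_\infty,\ \|B_{i,J}\|_\infty&\le(c\theta)^{|J|-1},\\ \|\dot\gamma_J\|_\infty,\ \|\dot\eta_J\|_\infty,\ \|\Gamma_J\|_\infty&\le c(c\theta)^{|J|-2}.\end{aligned} \tag{4}$$

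The statements about $\gamma$ refer to the source. The same bounds hold for the transposes. All single-letter components vanish except $B_{i,\{i\}}=1-\Pi_i$. Moreover, $B_{i,J}=0$ unless $i\in J$, and $\Gamma_J^\dagger1=0$.

*Theorem 1:* Let $\theta$ be sufficiently small, and let $\mathcal V^I=U^IV^{\otimes I}$.

a) There is a unique positive $Z=\exp\psi^I$ in $\mathcal V^I$ such that, for all $v\in\mathcal V^I$,

$$\begin{aligned}\langle(\exp(\gamma^I-\psi^I)-1)v\rangle&=0&&\text{(source)},\\ \langle(\psi^I+\eta^I)v\rangle&=0&&\text{(channel)}.\end{aligned} \tag{5}$$

It is smooth in $t$, and $\psi^I=0$ if $t=0$ or $|I|=1$.

b) For a channel put $\gamma=\psi$. In both cases let $\mu^I$ be the probability distribution proportional to $\pi^I\exp\gamma^I$. Let $\Phi^I$ be the orthogonal projection of $L^2(\mu^I)$ onto $Z^{-1}\mathcal V^I$. Then

$$\dot\psi=\alpha+\Phi(\beta-\alpha). \tag{6}$$

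For a source, $\alpha=0$ and $\beta=\dot\gamma$. For a channel, $\alpha=Z^{-1}\Gamma Z$ and $\beta=-\dot\eta-\Gamma^\dagger(\psi+\eta)$, where $\Gamma Z$ is the result of applying $\Gamma$ to the function $Z$.

*Proof:*

a) Conditions (5) are the stationarity conditions on $\mathcal V^I$ for

$$\langle Z-(\exp\gamma)\log Z\rangle\qquad\text{and}\qquad\langle Z(\log Z+\eta-1)\rangle .$$

These functions are strictly convex and grow at infinity. The space $\mathcal V^I$ contains the positive function $U1$. At the boundary of the positive orthant the first function is infinite and the second has inward derivative $-\infty$. Each therefore has a unique positive minimizer. The Hessian is positive definite, so the minimizer is smooth in $t$. If $t=0$ or $|I|=1$, then $Z=1$ satisfies (5).

b) Write $Z=Uv$ with $v\in V^{\otimes I}$. Then $\dot Z-\Gamma Z\in\mathcal V^I$, so $\dot\psi-\alpha\in Z^{-1}\mathcal V^I$. Differentiate (5) with the test function $Uv'$, where $v'\in V^{\otimes I}$ is fixed. This shows that $\dot\psi-\beta$ is orthogonal to $Z^{-1}\mathcal V^I$ in $L^2(\mu^I)$. The two facts give (6).

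## IV. Localization of the Solution

We now show that the components of $\psi$ decay geometrically. Three parameters will be chosen in order: a small $\varepsilon$, then a large $M$, and then a small bound on $\theta$. Until the end of the proof of Theorem 2, the constants $c$ are independent of these parameters and of the block length. Put

$$\Lambda=\frac{8|\Omega|^2}{\min\pi},\qquad r=M(\theta+t),\qquad\omega(J)=r^{|J|-1}|J|^{-3}.$$

We take $\theta$ small enough that $\Lambda r\le1/2$.

Fix $n$ and $t$. Lemmas 2–4 are proved under the following provisional assumption, in which all intervals have length at most $n$:

$$\|\psi_J\|_{L^2(\mu^J)}\le\varepsilon\,\omega(J)\ \text{ for all }J,\qquad\sum_{J\ni i}\|\gamma_J\|_\infty\le1\ \text{ for all }i. \tag{7}$$

Fix an interval $I$ with $|I|\le n$, and write $\|\cdot\|_2$ for the norm of $L^2(\mu^I)$. For an operator $O$ on the letters of an interval $K\subseteq I$, let $|O|$ be the least constant such that

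$$\|Of\|_2\le|O|\,\Lambda^{|K\cap S|}\|f\|_2$$

whenever $S\subseteq I$ is a set and $f$ depends only on the letters in $S$.

A *local sum* is a collection $f=(f_J)_{J\subseteq I}$ of components. Its norm is $\|f\|=\max_J|f_J|/\omega(J)$. It is *anchored* at $i$ if all its nonzero terms contain $i$. Two sums anchored at the same position have the product

$$(fg)_K=\sum_{J\cup J'=K}f_Jg_{J'} .$$

This agrees with ordinary multiplication on every subinterval of $I$.

*Lemma 2:*

a) For a function $f$ of the letters in $K$, the quantities $|f|$, $\|f\|_2$, and $\|f\|_{L^2(\mu^K)}$ agree to within a factor $c$. Also $\|f\|_\infty\le\Lambda^{|K|}\|f\|_{L^2(\mu^K)}$. For an operator on $K$, $|O|\le c^{|K|}\|O\|_\infty$.

b) If $O$ and $O'$ act on intersecting intervals $K$ and $K'$, then $|OO'|\le\Lambda^{|K\cap K'|}|O||O'|$.

c) If $f$ and $g$ are anchored at the same position, then $\|fg\|\le c\|f\|\|g\|$.

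d) Let $O$ act on an interval $A$, and let $\phi$ be a local sum of functions with $\|\phi\|\le1$. Then $\exp(-\phi)O\exp(\phi)-O$ is a local sum over intervals containing $A$, of norm at most $c^{|A|}\|\phi\||O|/\omega(A)$. Its terms commute with every function that does not involve the letters in $A$.

*Proof:*

a) By (7), deleting the interactions that cross the two ends of $K$ changes $\gamma^I$ by at most 2. Hence $\mu^I$ is within a factor $\exp4$ of the product of $\mu^K$ and a distribution on the remaining letters. This compares the two Hilbert norms. It also gives $\|ff'\|_2\le c\|f\|_2\|f'\|_2$ when $f'$ does not involve $K$.

Changing the letters in a set $T$ changes $\mu^I$ by a factor at most $(\Lambda/|\Omega|^2)^{|T|}$. Freezing those letters at prescribed values therefore multiplies the norm of a function by at most $(\Lambda/|\Omega|)^{|T|/2}$. Applied on the block $K$, this gives the bound on $\|f\|_\infty$. Applied to each matrix entry of $O$, it gives the bound on $|O|$.

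Finally, let $f'$ depend on the letters in $S$, and put $T=K\cap S$. Split $ff'$ according to the $|\Omega|^{|T|}$ values of the letters in $T$. The preceding estimates give $\|ff'\|_2\le c\Lambda^{|T|}\|f\|_2\|f'\|_2$, so $|f|\le c\|f\|_2$. The reverse inequality is the case $S=\emptyset$.

b) Apply the definition twice and use

$$|K\cap(K'\cup S)|+|K'\cap S|=|K\cap K'|+|(K\cup K')\cap S| .$$

c) Let $J\cup J'=K$ and $m=|J\cap J'|$. By b),

$$|f_Jg_{J'}|\le\Lambda(\Lambda r)^{m-1}r^{|K|-1}|J|^{-3}|J'|^{-3}\|f\|\|g\| .$$

The longer of the two intervals has length at least $|K|/2$, and it is determined by $K$, $m$, and the shorter one. The sums $\sum_m(\Lambda r)^{m-1}$ and $\sum_{J\ni i}|J|^{-3}$ are at most 2. The assertion follows.

d) Terms of $\phi$ disjoint from $A$ cancel. Write the rest as $\sum_{j\in A}\phi^{(j)}$, assigning each term to the first position at which it meets $A$. By c) and the exponential series, $\exp(\pm\phi^{(j)})-1$ is anchored at $j$ and has norm at most $c\|\phi\|$. Multiply $O$ by these $2|A|$ exponentials one at a time. Each partial product is anchored at every position of $A$, so c) applies at every step. The resulting bound is

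$$\big[(1+c\|\phi\|)^{2|A|}-1\big]|O|/\omega(A).$$

Each term is a sum of products of $O$ with functions, which proves the last assertion.

Since $r\ge M\theta$, (4) and (7) show that $\|\psi\|$, $\|\gamma\|$, and $\|\eta\|$ are at most $c\varepsilon$ when $M$ is large.

Define operators on $L^2(\mu^I)$ by

$$N_i=\exp(-\psi)B_i\exp(\psi),\qquad H^I=\sum_{i\in I}N_i^*N_i ,$$

where the adjoint is $N_i^*=\exp(\psi-\gamma)B_i^\dagger\exp(\gamma-\psi)$.

*Lemma 3:*

a) There are operators $H_{A,K}$ on $K$, independent of $I$, such that $H^I=\sum_{A\subseteq K\subseteq I}H_{A,K}$. Each commutes with functions that do not involve $A$, and

$$|H_{A,K}|\le c\varepsilon\,2^{-|A|}\omega(K)\qquad\text{for }|K|\ge2 .$$

b) The kernel of $H^I$ is $Z^{-1}\mathcal V^I$, and its nonzero eigenvalues are at least $1/2$. In particular, $H^I1=0$.

*Proof:*

a) Write $N_i=\sum_{A\ni i}N_{i,A}$, where $N_{i,A}=\exp(-\psi)B_{i,A}\exp(\psi)$. By Lemma 2-d), $N_{i,\{i\}}$ differs from $1-\Pi_i$ by a sum of norm at most $c\varepsilon$. For $|A|\ge2$, (4) and Lemma 2 give

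$$\|N_{i,A}\|\le(c/M)^{|A|-1}\le\varepsilon^{|A|-1}.$$

The same estimates hold for the corresponding parts $N^*_{i,A}$ of $N_i^*$.

Collect the products $N_{i,A'}^*N_{i,A''}$ according to $A=A'\cup A''$. There are at most $|A|^5$ of them, and $|A'|+|A''|-2\ge|A|-1$. For $|A|\ge2$, their sum therefore has norm at most $c|A|^5\varepsilon^{|A|-1}\le c\varepsilon2^{-|A|}$. For $A=\{i\}$, the product is $1-\Pi_i$ plus a sum of norm at most $c\varepsilon$. Let $H_{A,K}$ be the components of these sums.

b) The $N_i$ are obtained from the $1-\Pi_i$ by one common similarity transformation. They are therefore commuting idempotents with common kernel $Z^{-1}\mathcal V^I$.

Let $d_{ij}$ be the operator norm of $[N_i,N_j^*]$. A component of $N_i$ or $N_i^*$ on $K$ has operator norm at most $c(\Lambda r)^{|K|-1}$. Two components commute unless their intervals meet. If $i\ne j$ and the intervals meet, at least one has length two or more. Hence

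$$\sum_{j\ne i}d_{ij}\le c\sum_{k+k'\ge3}kk'(k+k')(\Lambda r)^{k+k'-2}\le cr\le\tfrac12 .$$

Write $(\cdot,\cdot)$ for the inner product of $L^2(\mu^I)$. For $i\ne j$,

$$(N_i^*N_if,N_j^*N_jf)=\|N_iN_jf\|_2^2+(N_if,[N_i,N_j^*]N_jf).$$

Also $\|N_i^*N_if\|_2\ge\|N_if\|_2$, because $(N_i^*N_if,N_if)=\|N_if\|_2^2$. Since $d_{ij}=d_{ji}$, summation gives

$$\|H^If\|_2^2\ge\tfrac12\sum_i\|N_if\|_2^2=\tfrac12(f,H^If).$$

This proves the bound on the eigenvalues.

The next lemma is the central step. Its conclusion has the same rate of decay as its hypothesis, including the polynomial factor.

*Lemma 4:* Let $h$ be a system of functions with no single-letter components. Suppose that

$$\|h_J\|_{L^2(\mu^J)}\le r^{|J|-2}|J|^{-2}\qquad\text{for }|J|\le n .$$

Then the components of $g^I=\Phi^Ih^I$ satisfy the same bounds multiplied by $c$.

*Proof:* Let $f$ be any system of functions. Because $H^I1=0$, Lemma 3-a) gives

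$$H^If^I=\sum_{\substack{A\subseteq K\subseteq I,\ J\subseteq I\\J\cap A\ne\emptyset}}[H_{A,K},f_J]1 .$$

Each term is a function on the interval $K\cup J$. The component of $Hf$ on $I$ is therefore $H^If_I+\sigma_I(f)$, where $\sigma_I(f)$ is the sum of the terms with $K\cup J=I$ and $J\ne I$. In such terms $|K|\ge2$.

Suppose that $\|f_J\|_{L^2(\mu^J)}\le Xr^{|J|-2}|J|^{-2}$ for all proper subintervals $J$ of $I$. Put $\ell=|I|$ and $m=|K\cap J|$. The sum of $2^{-|A|}$ over intervals $A$ that meet $K\cap J$ is at most $2m$. Lemmas 2 and 3 give

$$\|\sigma_I(f)\|_2\le c\varepsilon Xr^{\ell-2}\sum_{K,J}m(\Lambda r)^{m-1}|K|^{-3}|J|^{-2}.$$

If $K=I$, there are at most $\ell$ choices of $J$ for each $m$. These terms contribute at most $c\ell^{-2}$ to the last sum. Otherwise $K$ and $J$ contain opposite ends of $I$, and the pair is determined by the orientation, by $k=|K|$, and by $m$. These terms contribute at most

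$$c\sum_{k=1}^{\ell}k^{-3}(\ell-k+1)^{-2}\le c\ell^{-2}.$$

Thus

$$\|\sigma_I(f)\|_2\le c\varepsilon Xr^{\ell-2}\ell^{-2}. \tag{8}$$

The function $h^I-g^I$ lies in the range of $H^I$. By induction on the length, we can therefore choose components $\xi_I$ such that

$$H^Ig^I=0,\qquad g^I+H^I\xi^I=h^I$$

on every interval. At each step, $\xi_I$ may be taken orthogonal to the kernel of $H^I$. Taking components on $I$ gives

$$H^Ig_I=-\sigma_I(g),\qquad g_I+H^I\xi_I=h_I-\sigma_I(\xi).$$

By Lemma 3-b), the first equation bounds the part of $g_I$ orthogonal to the kernel. Projecting the second equation onto the kernel bounds the remaining part. The second equation then bounds $\xi_I$. We obtain

$$\|g_I\|_2+\|\xi_I\|_2\le c\big(\|h_I\|_2+\|\sigma_I(g)\|_2+\|\sigma_I(\xi)\|_2\big).$$

The single-letter components of $g$ and $\xi$ vanish. If both satisfy the bound with constant $X$ on proper subintervals, then by (8) they satisfy it on $I$ with constant $c+c\varepsilon X$. Take $X=2c$ and $\varepsilon\le1/(2c)$. This closes the induction.

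*Theorem 2:* There are constants $c$ and $\theta_0>0$ such that, if $\theta\le\theta_0$, the solution of (5) at $t=\theta$ satisfies

$$\|\psi_J\|_\infty\le(c\theta)^{|J|-1}\qquad\text{for every }J\text{ with }|J|\ge2 .$$

*Proof:* Fix $n$. At $t=0$, the left sides of (7) vanish. Suppose that (7) holds on $[0,t]$. We show that at $t$ it holds with both right sides halved.

We first bound $\alpha$ and $\beta$. For large $M$, (4) gives

$$c^{|A|}|\Gamma_A|/\omega(A)\le(c'/r)2^{-|A|},$$

where $c'$ depends only on $c$ and the single-letter problem. The same holds for $\Gamma_A^\dagger$. Lemma 2-d) then bounds the norm of $\exp(-\psi)\Gamma_A\exp(\psi)$ by $(c/r)2^{-|A|}$.

Since $\Gamma_A^\dagger1=0$, only those terms of $\psi+\eta$ that meet $A$ contribute to $\Gamma_A^\dagger(\psi+\eta)$. Split them into $|A|$ anchored sums as before. Lemma 2-c) gives the same bound $(c/r)2^{-|A|}$.

Now sum over $A\subseteq I$, using $\sum_{A\subseteq I}2^{-|A|}\le\ell=|I|$, and use (4) for $\dot\eta$ and $\dot\gamma$. In both problems,

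$$\|\alpha_I\|_2+\|\beta_I\|_2\le c\,\ell\,\omega(I)/r=c\,r^{\ell-2}\ell^{-2},$$

and the single-letter components vanish. Equation (6) and Lemma 4 give, throughout $[0,t]$,

$$\|\dot\psi_I\|_{L^2(\mu^I)}\le c\,r^{\ell-2}\ell^{-2}. \tag{9}$$

It remains to account for the change of $\mu^I$ with time. By (4) for a source, and by (9) and Lemma 2-a) for a channel, $\|\dot\gamma^I\|_\infty\le c\ell$. The Hilbert norms at times $t'\le t$ therefore differ by a factor at most $\exp(c\ell(t-t'))$.

Put $z=(t-t')/\theta\in[0,1]$. Then $r(t')\le r(t)\exp(-z/2)$. If $c\theta\le1/4$, integration of (9) yields, with norm and radius evaluated at time $t$,

$$\begin{aligned}\|\psi_I\|_{L^2(\mu^I)}&\le c\,\theta\,r^{\ell-2}\ell^{-2}\int_0^1\exp\Big(\frac{\ell z}4-\frac{(\ell-2)z}2\Big)\,dz\\&\le c\,\theta\,r^{\ell-2}\ell^{-3}\le(c/M)\,\omega(I).\end{aligned}$$

For $M\ge2c/\varepsilon$, this halves the first bound in (7). Lemma 2-a) gives

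$$\|\psi_J\|_\infty\le\varepsilon\Lambda(\Lambda r)^{|J|-1}|J|^{-3}. \tag{10}$$

For small $\varepsilon$, this halves the second bound in (7) for a channel. For a source, (4) does so.

Up to translation only finitely many intervals are involved, and all quantities are continuous in $t$. Hence (7) holds on all of $[0,\theta]$. The parameters do not depend on $n$. At $t=\theta$ we have $r=2M\theta$, so (10) proves the theorem.

## V. Computation of Capacity and Rate-Distortion Functions

The projection problem ignored the unused letters, and it did not require the coefficients of $Z$ to be positive. Theorem 2 allows both matters to be settled.

*Theorem 3:* Let the single-letter problem at slope $s$ be nondegenerate. There are constants $\kappa$ and $0<\theta_0\le1/(2\kappa)$ such that the following hold for every stationary source, or every channel, with this single-letter problem and memory at most $\theta\le\theta_0$.

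a) For each $n$, the optimal reproduction distribution, or input distribution, is unique. Its support is $\mathcal A^n$, where it is proportional to

$$\prod_{i=1}^n\nu(a_i)\,\exp\sum_{J\subseteq[1,n],\ |J|\ge2}\phi_J(a_J).$$

The functions $\phi_J$ are translation invariant and independent of $n$, and $\|\phi_J\|_\infty\le(\kappa\theta)^{|J|-1}$.

b) The limit $F=\lim F_n/n$, respectively $G=\lim G_n/n$, exists. For all $n\ge1$,

$$|F_n-F_{n-1}-F|\le(\kappa\theta)^n,\qquad\text{respectively}\qquad|G_n-G_{n-1}-G|\le(\kappa\theta)^n .$$

The constants can be chosen uniformly on compact sets of nondegenerate single-letter problems.

*Proof:*

a) Let $\psi_J$ be the components at $t=\theta$. Restore the bond variables by setting

$$\tilde\psi^I=\sum_{J\subseteq I}\psi_J\prod_j(t_j/\theta).$$

By Theorem 2, this is an additive family with $\|\tilde\psi^I\|_\infty\le c|I|$ on a polydisc whose radius is independent of $\theta$. Let

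$$p^I=L(U^I)^{-1}\exp\tilde\psi^I .$$

The functions $p^I(a)/\prod_i\nu(a_i)$ form a multiplicative family equal to 1 on single letters. By Lemma 1, for small $\theta$ they have the stated exponential form at $t_j=\theta$. The logarithm is real, since the functions are real and nonzero along the real diagonal. Thus $p^I$ is positive.

Because $Z\in\mathcal V^I$, at $t_j=\theta$ we have

$$Z=\sum_ap^I(a)\bigotimes_ik_{a_i}\quad\text{(source)},\qquad Z\pi^I=p^IW^I\quad\text{(channel)}.$$

In both cases $\sum_ap^I(a)=\langle Z\rangle$. For a source, (5) with $v=Z$ gives $\langle Z\rangle=1$.

For every word $a$, including words with unused letters, define

$$\begin{aligned}\iota^I(a)&=\log\Big\langle\exp(\gamma^I-\tilde\psi^I)\bigotimes_ik_{a_i}\Big\rangle&&\text{(source)},\\ \iota^I(a)&=\chi^I(a)-\sum_yW^I(y|a)\tilde\psi^I(y)&&\text{(channel)}.\end{aligned}$$

These are additive families. For the first, apply Lemma 1-b) after division by $\prod_i\langle k_{a_i}\rangle$. At $t_j=\theta$, they vanish on $\mathcal A^I$ by (3) and (5).

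The single-letter component of $\iota$ is zero on $\mathcal A$ and, by nondegeneracy, strictly negative elsewhere. By Lemma 1-a), the other components that contain a given position have total size at most $c\theta$. For small $\theta$, replacing an unused letter by a letter of $\mathcal A$ therefore strictly increases $\iota^I$. Hence $\iota^I<0$ outside $\mathcal A^I$.

Take $|I|=n$ and the distribution $p^I/\langle Z\rangle$. The left side of (1) is then $\exp\iota^I$. The left side of (2) is $\iota^I+nG_1+\log\langle Z\rangle$. This proves optimality.

By strict convexity of the source objective in $Z$, and strict concavity of output entropy, every optimizer gives the same function $Z/\langle Z\rangle$. It is therefore supported on $\mathcal A^I$. Linear independence and the invertibility of $U^I$ give uniqueness.

b) From part a),

$$F_n=nF_1-\sum_{J\subseteq[1,n]}\mathbb E_P\psi_J,\qquad G_n=nG_1+\log\langle\exp\psi^{[1,n]}\rangle .$$

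The numbers $\langle\exp\tilde\psi^I\rangle$ form a multiplicative family. Use Theorem 2 and stationarity for the source, and Lemma 1 for the channel. In each case the value has the form

$$\sum_{\ell=1}^n(n-\ell+1)b_\ell,\qquad|b_\ell|\le(c\theta)^{\ell-1}\ \text{ for }\ell\ge2,$$

with $b_\ell$ independent of $n$. Its successive differences are $\sum_{\ell\le n}b_\ell$, and the estimate follows.

Finally, all constants depend only on the alphabet sizes, on upper bounds for $L$, $k_a$, and $|se|$, and on positive lower bounds for $\pi$, $\nu$, $W^1$, $\langle k_a\rangle$, and the slack in the strict Kuhn–Tucker inequalities. These bounds are locally uniform on the nondegenerate set. This completes the proof.

In the next two corollaries, an operation is an arithmetic operation, an exponential, or a logarithm. The block probabilities are assumed available at no greater cost than running the algorithm, as they are for the models of Section VI.

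*Corollary 1:* Under the hypotheses of Theorem 3, let $N$ be the product of the two alphabet sizes, and put

$$\lambda=\frac{\log N}{\log(1/(\kappa\theta))}.$$

Then $F(s)$ or $G(s)$ can be computed to accuracy $\delta$ in $O(\delta^{-1-\lambda}\log(1/\delta))$ operations.

*Proof:* Choose the least $n$ with $(\kappa\theta)^n\le\delta/3$. Run the algorithm of [1] on blocks of lengths $n$ and $n-1$, starting from uniform distributions, and subtract the results. After $k$ iterations the error in either value is $O(n/k)$ [2], [21]. An expense term does not affect the proof of this bound. Each iteration takes $O(N^n)=O(\delta^{-\lambda})$ operations.

*Corollary 2:* Suppose that $sD+F_1(s)$ has a unique maximum over $s<0$, attained at a nondegenerate slope. Then, for sufficiently weak memory, $R(D)$ can be computed to accuracy $\delta$ in time polynomial in $1/\delta$. The same holds for $C(E)$ if $sE+G_1(s)$ has a unique minimum over $s\ge0$, attained at a nondegenerate slope.

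*Proof:* Choose a compact interval $S$ of nondegenerate slopes that is a neighborhood of the maximizing slope. Theorem 3 gives $|F_n/n-F_1|\le2\kappa\theta$ on $S$ for every $n$. For small $\theta$, the concave function $sD+F_n(s)/n$ is therefore larger at that slope than at the ends of $S$, so it attains its maximum in $S$. Convergence is uniform on $S$, and hence

$$R(D)=\max_{s\in S}\,[sD+F(s)].$$

The function $F$ is Lipschitz. It suffices to apply Corollary 1 at $O(1/\delta)$ equally spaced slopes. The argument for $C(E)$ is the same, with neighborhoods taken relative to $s\ge0$.

*Corollary 3:* Under the hypotheses of Theorem 3, for every $m\ge0$ there is a stationary Markov chain of order $m$ that comes within $4(\kappa\theta)^{m+1}$ per letter of $F(s)$ as a reproduction distribution, respectively of $G(s)$ as an input distribution.

*Proof:* Delete the terms with $|J|>m+1$ in Theorem 3-a). By the Perron–Frobenius theorem, the resulting block distributions are within a bounded factor of the marginals $p'$ of a stationary Markov chain of order $m$. If $p$ is the block optimum, then on $\mathcal A^n$

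$$|\log(p'/p)|\le4n(\kappa\theta)^{m+1}+O(1).$$

This bounds the change in the source objective directly. For a channel, equality in (2) shows that the loss is the divergence of $p'W^n$ from $pW^n$. That divergence is at most the divergence of $p'$ from $p$.

Theorem 3 also holds with several constraints. One replaces $s\rho$ by $\sum_ks_k\rho^k$, or $se$ by $\sum_ks_ke^k$, throughout.

## VI. Examples

The first example is a finite-state channel $W(y,\sigma'|x,\sigma)$ started in a state $\sigma_0$. Put

$$\Delta(y,\sigma'|x,\sigma)=W(y,\sigma'|x,\sigma)-W(y,\sigma'|x,\sigma_0),$$

$$\theta=\max_{x,\sigma}\sum_{y,\sigma'}|\Delta(y,\sigma'|x,\sigma)| .$$

Expand each factor of the block probability into these two parts. A factor that uses $\sigma_0$ starts a new interval, and a factor $\Delta$ continues the present one. Hence the channel has memory at most $\theta$. For $\theta<1$ it is indecomposable, and $\lim G_n(0)/n$ is its operational capacity [4].

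The same argument applies to a stationary hidden Markov source, with the stationary state distribution in place of $\sigma_0$. For a Markov source with transition matrix $T$, it gives

$$\theta=\max_x\sum_{x'}|T(x'|x)-\pi(x')| .$$

Next consider intersymbol interference, with $W^n=\prod_iW(y_i|x_i,\dots,x_{i-m})$ and a fixed reference letter before the block. Suppose that changing the past inputs changes each transition probability by at most $\zeta\le1$. Expand each factor telescopically, restoring the past inputs one at a time. An interval of length $\ell$ then arises from at most $(m+1)^{\ell-1}$ terms, each containing at least $(\ell-1)/m$ differences. The memory is therefore at most $(m+1)\zeta^{1/m}$.

Every binary-input channel with two distinct positive rows is nondegenerate at $s=0$, since both inputs are used and the rows are independent. Thus its capacity remains computable in polynomial time under any sufficiently weak state dependence or interference of the above kinds, whatever the number of outputs. This includes binary signaling in Gaussian noise with weak interference and a fixed finite threshold quantizer. If one input has expense one and the other has expense zero, as in the pulse channel of [1], only one slope is excluded. It is the slope at which the expensive letter ceases to be used.

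For a source with $m$ letters of positive probability and Hamming distortion, put $b=\exp s$. The matrix $\exp(s\rho)$ is invertible. Conditions (1) give

$$b+(1-b)\nu(y)=\max\{b,\ \pi(y)/z\}$$

for a normalizing constant $z$. Degeneracy occurs only if $\pi(y)=bz$ for some $y$. Summing over the letters shows that this requires

$$b^{-1}=\sum_x\max\{1,\pi(x)/\pi(y)\}-m+1 .$$

At most $m-1$ negative slopes are therefore excluded.

For $\pi=(0.4,0.4,0.2)$, the only exception is $b=1/3$, corresponding to $D=0.4$. For $0.4<D<0.6$, only two reproduction letters are used, and the Shannon lower bound is not tight. At each such $D$, Corollary 2 computes $R(D)$ in polynomial time for every sufficiently weakly dependent Markov or hidden Markov source with this marginal.

The last example shows a limitation. For the binary symmetric Markov source, $V$ is the whole function space, and Theorem 3 recovers only part of Gray's range. As the memory vanishes, Gray's critical point moves to $s=0$, where the two reproduction vectors become dependent. The problem above that point is not solved here. We also make no claim for strong memory or continuous alphabets, and we have not tried to obtain a numerically useful value of $\theta_0$.

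## Appendix

### Proof of Lemma 1

a) For $a<b$, with $f^\emptyset=0$,

$$f_{[a,b]}=f^{[a,b]}-f^{[a+1,b]}-f^{[a,b-1]}+f^{[a+1,b-1]}.$$

By additivity, this vanishes whenever one bond variable of $[a,b]$ is zero. It is therefore divisible by the product of those variables. We may assume $c_0\ge1$. The maximum principle, applied to the quotient, gives

$$\|f_J\|_\infty\le4c_0^{|J|}\prod_j(|t_j|/\tau),$$

which is the assertion.

b) Let $v_J$ be the sum, over partitions of $J$ into intervals, of the tensor product of $f$ over the pieces, with a factor $-1$ for each cut. Then $v_J=1$ on single letters and, with $f^\emptyset=1$,

$$f^{[a,b]}=\sum_{i=a}^bf^{[a,i-1]}\otimes v_{[i,b]} .$$

We have $\|v_J\|_\infty\le(2c_0)^{|J|}$. If a bond variable is zero, the partitions with and without a cut at that bond cancel. As in part a), it follows that $\|v_J\|_\infty\le8^{1-|J|}$ on a smaller polydisc.

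Fix $a$, and define inductively $O_b=f^{[a,b]}(f^{[a,b-1]})^{-1}$. The recursion gives

$$O_b=1+\sum_{i=a}^{b-1}v_{[i,b]}\,O_i^{-1}\cdots O_{b-1}^{-1}.$$

If the earlier ratios are within $1/2$ of the identity, then

$$\|O_b-1\|_\infty\le\sum_{k\ge1}8^{-k}2^k<\tfrac12 .$$

Thus every $f^I$ is invertible, with $\|(f^I)^{-1}\|_\infty\le2^{|I|}$, and the inverses are multiplicative.

For functions, $\sum_b\log O_b$ is a holomorphic logarithm of $f^I$. It is bounded by $|I|$ and vanishes at $t=0$. Such a logarithm is unique on a polydisc, so multiplicativity of $f$ makes it additive.
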